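# Lossless Abstractions for Output-Feedback Control with State-Based Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sound abstraction of a finite system is *lossless*, that is, when it admits an output-feedback controller for every LTL specification over state predicates for which the original system admits one. We give three answers.

(I) Losslessness is undecidable, even if the original system is fully observed, there is one atomic proposition, and the abstraction only merges two states with the same predecessors and successors. No algorithm approximates the smallest lossless abstraction of an $n$-state system within a factor $o(n)$.

(II) Losslessness is decidable if the outputs of the original system reveal its predicates and the abstraction either has the same property or has no sensor. Thus, for deterministic predicate maps, one can decide whether open-loop control is as good as state feedback, although neither can be effectively compared with a given sensor in between.

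(III) An abstraction stays lossless in every product with another finite system if and only if it can emulate the original system through a dynamic interface. This stronger property is decidable and 2EXPTIME-complete.

## I. Introduction

Abstraction-based control design replaces a system by a smaller model, synthesizes a controller for the model, and transfers it back. One model can serve many specifications. Soundness guarantees that every controller found in this way is correct. It does not guarantee that a controller is found whenever one exists.

For output feedback, two settings have been studied. In the first, the specification speaks about the observed signals [3]. In the second, considered by Schmuck and Zareian [1], it speaks about state predicates that the controller cannot see. Their example is a robot that senses the color of the floor and must visit regions unrelated to the floor pattern. A grid cell can meet several colors and several regions, so the abstraction has non-deterministic observation and predicate maps. They establish soundness through *extended feedback refinement relations* (eFRR) and treat each abstract control problem by bounded synthesis.

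This paper asks what such an abstraction loses. Suppose that we have a finite model, and would like to merge some states or use a cheaper sensor. For any one specification, synthesis on both models tells us whether this does harm. We want to know whether it does harm for *some* specification. If both models are fully observed and have deterministic predicates, this is alternating trace containment, which is decidable [4]. For unobservable predicates, it remains to

1. determine whether losslessness can be decided,
2. find out how the answer depends on the relation between sensor and predicates, and
3. characterize the abstractions that remain lossless as components of a larger system.

Sec. III answers the first question negatively. Either of the two kinds of non-determinism in [1] suffices, even when it affects only two states. Sec. IV gives decidable cases and classifies comparisons between sensors. Sec. V shows that quantifying over all surrounding systems restores decidability. All results concern explicitly given finite systems in which every input is enabled.

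## II. Preliminaries

**Notation.** We write $[m;n]$ for an integer interval and $\mathrm{Pref}(L)$ for the set of finite prefixes of words in $L$. The set of predicates is $\Lambda=2^{\mathtt{AP}}$. With one atomic proposition we write $\Lambda=\{a,b\}$.

**Systems.** A *system* $S=(X,X_0,U,F,Y,H,P)$ has finite non-empty sets of states, initial states, inputs and outputs. Its transition, observation and predicate maps
$$F:X\times U\rightrightarrows X,\qquad H:X\rightrightarrows Y,\qquad P:X\rightrightarrows\Lambda$$
have non-empty values. Unlike [1], we use no input predicates.

We say that $S$ has *state feedback* if $H(x)=\{x\}$ for all $x$, and is *blind* if $|Y|=1$. It *reveals its predicates* if there is a map $\rho:Y\to\Lambda$ with $P(x)=\{\rho(y)\}$ whenever $y\in H(x)$.

We often define $F$ by giving each state a *menu*, a list of successor sets. Input $u\in\{1,2,\dots\}$ selects the $u$-th entry, or the last one if the list is shorter.

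**Trace Semantics.** A *run* is a sequence $(x_t,y_t,\lambda_t,u_t)_{t\ge0}$ with $x_0\in X_0$, $y_t\in H(x_t)$, $\lambda_t\in P(x_t)$ and $x_{t+1}\in F(x_t,u_t)$. Its *trace* is $\lambda_0\lambda_1\dots$. A *controller* is a map $C:Y^+\to U$. Its *trace set* $L(S,C)$ consists of the traces of all runs with $u_t=C(y_0\dots y_t)$. By König's lemma, trace sets are topologically closed.

**Control Problem.** An LTL formula is *realizable* on $S$ if some trace set of $S$ consists of models of the formula. This is decidable [5]. We say that $S$ *dominates* $S'$ if every formula realizable on $S'$ is realizable on $S$.

**Abstractions.** A system $\widehat S$ is a *sound abstraction* of $S$ if there are maps $\alpha:X\to\widehat X$, $\beta:\widehat U\to U$ and $\gamma:Y\to\widehat Y$ with $\alpha(X_0)\subseteq\widehat X_0$ and, for all $x$ and $\hat u$,
$$\alpha(F(x,\beta(\hat u)))\subseteq\widehat F(\alpha(x),\hat u),\qquad \gamma(H(x))\subseteq\widehat H(\alpha(x)),\qquad P(x)\subseteq\widehat P(\alpha(x)).$$
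This is an eFRR [1, Def. 1] together with over-approximated predicates. Allowing set-valued $\alpha,\beta,\gamma$ with non-empty values gives the same notion, since any selections satisfy the conditions.

The *refinement* $C=\beta\circ\widehat C\circ\gamma$ of an abstract controller satisfies $L(S,C)\subseteq L(\widehat S,\widehat C)$. Hence $S$ dominates $\widehat S$.

**Definition 1.** A sound abstraction $\widehat S$ of $S$ is *lossless* if it dominates $S$.

**Lemma 1.** *$S$ dominates $S'$ iff every trace set of $S'$ contains a trace set of $S$. Domination belongs to the class $\Pi^0_1$.*

*Proof.* The condition is clearly sufficient. Conversely, let $L'$ be a trace set of $S'$. Let $\psi_n$ be an LTL formula stating that the first $n$ letters form a word in $\mathrm{Pref}(L')$. It is realizable on $S'$, hence on $S$, say by $C_n$.

The space $U^{Y^+}$ is compact, so the sequence $(C_n)$ has a limit point $C$. Trace prefixes of a given length depend on finitely many values of a controller. Therefore $\mathrm{Pref}(L(S,C))\subseteq\mathrm{Pref}(L')$, and $L(S,C)\subseteq L'$ since $L'$ is closed.

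Finally, a failure of domination can be found by enumerating formulas. ∎

## III. Losslessness Is Undecidable

Call two states *twins* if they have the same successors under every input, and if $X_0$ and every set $F(x,u)$ contain both or neither of them.

**Theorem 1.** *Let $S$ have state feedback, a single-valued predicate map into $\{a,b\}$, and twins $g_a,g_b$ labelled $a$ and $b$. Obtain a sound abstraction $\widehat S$ in one of the following ways:*

- *(i) merge the twins into one state, with one output and predicate set $\{a,b\}$;*
- *(ii) give the twins the same output and change nothing else;*
- *(iii) give both twins the predicate set $\{a,b\}$ and change nothing else.*

*In each case, deciding whether $\widehat S$ is lossless is $\Pi^0_1$-complete. This holds even if every run visits the twins at most once.*

The system in the proof has two parts. In part $A$, the controller lays out rows of tiles, and its trace set records the layout. In part $B$, a controller that cannot exploit the twins always produces evidence that a layout is faulty. The abstraction will be lossless exactly if every layout is faulty.

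**Tilings.** A Wang tile has a north, east, south and west color. A *rectangle* is a finite non-empty array of tiles whose adjacent edges match and whose outer edges all have color $0$. Whether a given finite tile set admits a rectangle is $\Sigma^0_1$-complete. This is the standard encoding of a halting computation with one configuration per row; see, e.g., [6]. Since rectangles can be stacked, we may require at least two rows.

A *cell* is a tile $\tau$ with a flag $\ell\in\{0,1\}$, where $\ell=1$ indicates the end of a row. A *mark* is a pair of a color and a flag. The cell has *upper mark* $(\mathrm{north}(\tau),\ell)$ and *lower mark* $(\mathrm{south}(\tau),\ell)$. Fix a bijection $\langle\cdot,\cdot\rangle$ from $\mathbb Z_3\times\{\text{marks}\}$ onto an interval $[1;N]$.

A *complaint* is a set of traces of one of the following forms, where $i,j\ge1$ and $c\in[1;N]$:

- (K1) $\{a^\omega\}$;
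- (K2) $\{a^ib^\omega\}$;
- (K3) $\{a^i\,b\,b^ja^cb^\omega,\ a^i\,a\,b^ja^cb^\omega\}$.

The two words in (K3) differ in a single position.

**The System $A$.** This system has state feedback and the following states.

- The sink $z=d_0$ is labelled $b$ and loops. For $c\in[1;N]$, the state $d_c$ is labelled $a$ and leads to $d_{c-1}$. The state $w_c$ is labelled $b$ and leads to $d_c$.
- *Spine states* are labelled $a$. The one visited at time $i-1$ opens row $i$, and stores $i\bmod 3$ and whether $i=1$. The spine state for row 1 is initial.
- *Cell states* are labelled $b$. They store $i\bmod3$, the type of the row (top, middle or bottom), and a cell $(\tau,\ell)$. We keep only those with $\mathrm{north}(\tau)=0$ if the type is top, $\mathrm{south}(\tau)=0$ if it is bottom, and $\mathrm{east}(\tau)=0$ if $\ell=1$.

At the spine state for row $i$, the controller picks a cell state $q$ of that row with west color $0$. Its type must be top iff $i=1$. The successor set is $\{q\}$ if the type is bottom. Otherwise it consists of $q$ and the spine state for row $i+1$.

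For a cell state $q$ of row $i$, with upper mark $\mu^\uparrow$ and lower mark $\mu^\downarrow$, put
$$D(q)=\{w_{\langle i,\mu^\downarrow\rangle}\}\cup\{d_{\langle i-1,\mu\rangle}:\mu\ne\mu^\uparrow\}.$$
If $\ell=1$, the only menu entry at $q$ is $D(q)$. If $\ell=0$, the controller picks a cell state $q'$ of the same row and type whose west color equals the east color of $q$. The successor set is then $D(q)\cup\{q'\}$.

At spine states, and at cell states with $\ell=0$, the controller may instead *give up* by choosing $\{z\}$.

**Lemma 2.** *Some trace set of $A$ contains no complaint iff the tile set admits a rectangle.*

*Proof.* Under a fixed controller, the $j$-th cell of row $i$ is reached by a unique history, at time $i+j-1$. So a controller determines a sequence of rows. Its trace set contains $a^\omega$ iff it opens infinitely many rows. It contains a word $a^ib^\omega$ iff it gives up somewhere or lays an infinite row.

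Suppose that none of this happens. Then there are $m\ge2$ finite rows, which satisfy all horizontal and boundary constraints. The trace set consists exactly of the following words, for each cell $(i,j)$:
$$a^ib^{j+1}a^{\langle i,\mu^\downarrow\rangle}b^\omega\quad\text{(lower word)},\qquad a^ib^{j}a^{\langle i-1,\mu\rangle}b^\omega,\ \ \mu\neq\mu^\uparrow\quad\text{(upper words)}.$$

Suppose that it contains the complaint (K3) with parameters $i,j,c$. The first word comes from row $i$, so the residue encoded in $c$ is $i$ or $i-1$. The second comes from row $i+1$, so this residue is $i+1$ or $i$. Modulo 3, it must be $i$. Hence the first word is the lower word of cell $(i,j)$, and the second is an upper word of cell $(i+1,j)$. The lower mark of the former cell therefore differs from the upper mark of the latter. Conversely, every such mismatch yields a complaint (K3).

If there is no mismatch, the flags force adjacent rows to have equal length, and the rows form a rectangle. Conversely, a controller that lays a rectangle with at least two rows has no mismatch. ∎

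**The System $B$.** This system also has state feedback. It has its own copies of $z$ and the $d_c$, and four more states.

| State | Label | Menu |
|---|---|---|
| $p$ (initial) | $a$ | $\{p\}$, $\{z\}$, $\{g_a,g_b\}$ |
| $g_a$ | $a$ | $\{e\}$ |
| $g_b$ | $b$ | $\{e\}$ |
| $e$ | $b$ | $\{e\}$, $\{d_1\},\dots,\{d_N\}$ |

**Lemma 3.** *(a) Let $B'$ arise from $B$ by one of (i)–(iii), or by making $B$ blind. Every complaint is a trace set of $B'$, and every trace set of $B'$ contains a complaint.*

*(b) Every trace set of $A$ contains a trace set of $B$.*

*Proof.* ▶ (a) Apart from the choice between the twins, the inputs determine the states. Staying in $p$ gives (K1), and moving to $z$ gives (K2). Entering the twins at time $i$, spending $j$ steps in $e$ and moving to $d_c$ gives (K3). Staying in $e$ forever produces $a^ib^\omega$ among other traces.

In cases (i) and (ii), and for blind $B$, the inputs cannot depend on the twin, so this list is exhaustive. In case (iii), the runs through $g_a$ alone show both labels and thus already produce a complaint.

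▶ (b) If the trace set contains (K1) or (K2), then $B$ can produce exactly that complaint. Otherwise it contains the lower words $ab^2a^cb^\omega$ and $a^2b^2a^{c'}b^\omega$ of the cells $(1,1)$ and $(2,1)$. A controller for $B$ enters the twins at time 1. It produces the first word after seeing $g_b$ and the second after seeing $g_a$. ∎

*Proof of Theorem 1.* Membership in $\Pi^0_1$ is Lemma 1. Let $S$ be the disjoint union of $A$ and $B$, with both initial states. The first output identifies the part. So the trace sets of $S$ are the unions $L_A\cup L_B$ of a trace set of $A$ and one of $B$. The same holds for $\widehat S$, with $B'$ in place of $B$.

▶ Suppose there is no rectangle. By Lemma 2, every $L_A$ contains a complaint $K$. By Lemma 3(a), $L_A\cup K=L_A$ is a trace set of $\widehat S$, and it is contained in $L_A\cup L_B$. So $\widehat S$ is lossless by Lemma 1.

▶ Suppose there is a rectangle. Choose $L_A$ without complaints. By Lemma 3(b), it is a trace set of $S$. Every trace set of $\widehat S$ contains a complaint, so none is contained in $L_A$. Hence $\widehat S$ is not lossless. ∎

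It follows that the length of the shortest lost formula has no computable bound in terms of $S$. Also, no sound proof system with effectively checkable proofs can certify all lossless abstractions.

**Smallest Lossless Abstractions.** Every system is a lossless abstraction of itself. Returning the input therefore approximates the smallest lossless abstraction within the factor $n=|X|$. No algorithm does asymptotically better, whatever its running time.

**Theorem 2.** *Consider systems with single-valued $H$ and $P$ over one atomic proposition.*

*(a) Deciding whether it is lossless to make the system blind is $\Pi^0_1$-complete.*

*(b) Let $f(n)=o(n)$. No algorithm returns, for every $n$-state system, a lossless abstraction with at most $f(n)$ times the minimum possible number of states.*

We use a system $G=G_K(S_1,S_2)$, for $K\ge2$, in which $S_1$ is freely accessible and $S_2$ is protected by a password. It consists of $S_1$, $S_2$ and the following new states.

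- The initial state $o$ has the menu $\{o'\}$, $\{k_1,\dots,k_K\}$.
- The state $o'$ leads to the initial states of $S_1$.
- From $k_i$, input $i$ leads to the initial states of $S_2$. Every other input leads to all *chaos states*.
- There is one chaos state labelled $\lambda$ for each $\lambda\in\Lambda$. Each leads to all chaos states under every input.

The states $o,o',k_i$ carry a fixed label $a$. The output of $k_i$ is $i$, and all other new states have output $*$. Let $\widehat G$ be the sound abstraction that merges $k_1,\dots,k_K$ and their outputs.

**Lemma 4.** *$\widehat G$ is lossless iff $S_1$ dominates $S_2$. If $S_1$ is blind, the same holds with the blind version of $G$ in place of $\widehat G$.*

*Proof.* Let $L_1$ and $L_2$ range over the trace sets of $S_1$ and $S_2$. In either abstraction, entering the password states allows chaos. So its trace sets are exactly the sets $aaL_1$ and $aa\Lambda^\omega$. In $G$, all sets $aaL_1$ and $aaL_2$ are trace sets, and every trace set contains one of them.

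By Lemma 1, the abstraction is lossless iff every $L_2$ contains some $L_1$ or equals $\Lambda^\omega$. In the latter case it also contains some $L_1$. ∎

*Proof of Theorem 2.* Let $S_1$ be the blind version of $B$, and let $S_2=A$. By Lemmas 1–3, $S_1$ dominates $S_2$ iff there is no rectangle. Lemma 4 now gives (a).

For (b), note that $G$ has $K+c_0$ states, where $c_0$ depends only on the tile set. If there is no rectangle, $\widehat G$ is lossless and has $c_0+1$ states.

Suppose there is a rectangle, and let $L_A$ be a trace set of $A$ without complaints. We claim that every lossless abstraction $\widehat S$ of $G$ has at least $K$ states. Otherwise $\alpha(k_i)=\alpha(k_j)$ for some $i\neq j$. By Lemma 1, some $\widehat C$ satisfies $L(\widehat S,\widehat C)\subseteq aaL_A$.

The refinement of $\widehat C$ cannot enter $S_1$, where it would produce a complaint. So it enters the password states, and it must answer $i$ at $k_i$. Consider the corresponding abstract run up to $\alpha(k_i)$. There $\widehat C$ chooses an input $\hat u$ with $\beta(\hat u)=i$. This is the wrong password at $k_j$, so $\widehat F(\alpha(k_i),\hat u)$ contains the images of all chaos states. By soundness, every word can be generated from these images, whatever the inputs. Thus $aa\Lambda^\omega\subseteq L(\widehat S,\widehat C)$, a contradiction.

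Now run the supposed algorithm for $K=2,3,\dots$. If there is no rectangle, it eventually returns fewer than $K$ states, because $(c_0+1)f(K+c_0)=o(K)$. If there is one, it never does. This would semi-decide a $\Pi^0_1$-complete problem. ∎

## IV. Decidable Cases

**Theorem 3.** *Losslessness of a sound abstraction $\widehat S$ of $S$ is decidable in each of the following cases.*

*(a) Both systems reveal their predicates.*

*(b) $S$ reveals its predicates and $\widehat S$ is blind.*

*(c) The systems differ only in their single-valued observation maps, with $\widehat H=\gamma\circ H$, and $P$ is single-valued and injective. In this case the problem is in PSPACE.*

Together with Theorems 1(ii) and 2(a), this classifies the replacement of a deterministic sensor by a coarser one when $P$ is single-valued.

| Coarser sensor | Finer: arbitrary | Finer: reveals predicates | Finer: full state |
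|---|---|---|---|
| blind | undecidable | decidable | decidable |
| arbitrary | undecidable | undecidable | undecidable |
| reveals predicates | decidable | decidable | decidable |

The reason behind (b) is that open-loop trace sets have boundedly many different continuations at each time. This lets us encode the relevant trees by words.

We use the following classical facts [7]:

- Monadic second-order logic (MSO) is decidable over the tree $\Lambda^*$ and over $(\mathbb N,<)$.
- MSO formulas over the tree translate effectively into non-deterministic parity tree automata.
- If such an automaton accepts some tree, one can compute an accepted *regular* tree, that is, one with finitely many distinct subtrees.
- Parity games are positionally determined.

We identify a set $T\subseteq\Lambda^*$ with a $\{0,1\}$-labelled tree. Let $\mathcal T(S)$ be the family of all $T$ that contain $\mathrm{Pref}(L(S,C))$ for some $C$. By Lemma 1, $\widehat S$ is lossless iff $\mathcal T(S)\subseteq\mathcal T(\widehat S)$.

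**Lemma 5.** *If $S$ reveals its predicates, then $\mathcal T(S)$ is effectively MSO-definable.*

*Proof.* For $K\subseteq X$, write $K_y=\{x\in K:y\in H(x)\}$. We claim that $T\in\mathcal T(S)$ iff there are sets $Z_K\subseteq T$, one for each $K\subseteq X$, such that:

- the empty word lies in $Z_{X_0}$, and
- for every $w\in Z_K$ and every $y$ with $K_y\ne\emptyset$, some input $u$ satisfies $w\rho(y)\in Z_{F(K_y,u)}$.

Given a controller, let $Z_K$ collect the words $\rho(\nu)$ for all possible output histories $\nu$ after which the set of possible next states is $K$. Conversely, given the sets, define a controller inductively by choosing the inputs that they provide. Its trace prefixes all lie in $\bigcup_KZ_K\subseteq T$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 5 and the decidability of MSO. Part (c) is proved in App. A. We prove (b) in three steps.

▶ *Minimal trees.* A controller for $\widehat S$ is an input word $v$. Put $T_v=\mathrm{Pref}(L(\widehat S,v))$. By soundness, $T_v\in\mathcal T(S)$.

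The family $\mathcal T(S)$ is closed under intersections of chains, because the controllers witnessing the members of a chain form nested non-empty compact sets. By Zorn's lemma, every member contains a minimal one. Hence $\widehat S$ is lossless iff every minimal member of $\mathcal T(S)$ equals some $T_v$. By Lemma 5, we can construct a parity tree automaton $\mathcal A$ that accepts exactly the minimal members.

▶ *Bounded width.* The *width* of a tree is the supremum, over all levels, of the number of distinct subtrees rooted at that level. The subtree of $T_v$ at $w$ is determined by $|w|$ and the set of states reachable with trace prefix $w$. So $T_v$ has width at most $k=2^{|\widehat X|}$.

For each state of $\mathcal A$ with non-empty language, compute a regular tree accepted from that state. Let $R$ be the total number of distinct subtrees of these trees, and put $k'=k(k+1)+R$. We claim that if $\mathcal A$ accepts a tree different from all $T_v$, then it accepts such a tree of width at most $k'$.

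Only a tree $T$ of width greater than $k$ needs attention. It has $k+1$ nodes on one level with pairwise different subtrees. This is witnessed by the labels of at most $k(k+1)$ nodes, two for each pair. Keep these nodes and their ancestors, and fix an accepting run on $T$. Replace each maximal remaining subtree by the regular tree for the state that the run assigns to its root.

The new tree is accepted. It still has width greater than $k$, so it differs from all $T_v$. Each level has at most $k(k+1)$ kept nodes, so its width is at most $k'$. This proves the claim.

▶ *Encoding by words.* Number the distinct subtrees on each level of a tree of width at most $k'$, giving the root the number 1. The tree is then described by an infinite word $\kappa$, whose $t$-th letter consists of a labelling $[1;k']\to\{0,1\}$ and a successor map $[1;k']\times\Lambda\to[1;k']$. Let $T(\kappa)$ be the tree described by such a word.

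The acceptance game of $\mathcal A$ on $T(\kappa)$ can be played on triples of a level, a number in $[1;k']$ and a state of $\mathcal A$. A positional strategy in this game is an infinite word over a finite alphabet, and so is a play. Hence "$\mathcal A$ accepts $T(\kappa)$" is MSO-definable over $(\mathbb N,<)$.

The statement $T(\kappa)=T_v$ is MSO-definable too. Indeed, membership of a finite word in either tree is checked by a finite automaton that reads it in parallel with $\kappa$ or $v$. Losslessness is thus equivalent to the decidable sentence
$$\forall\kappa\,\big(\mathcal A\text{ accepts }T(\kappa)\ \Rightarrow\ \exists v\;T(\kappa)=T_v\big).\qquad∎$$

## V. Lossless Abstractions of Components

In the proof of Theorem 1, the abstract controller inspects the entire strategy used on $A$ in order to find a complaint. We now show that such inspection no longer helps when $S$ is one component of an arbitrary larger system.

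Let $E$ be a system with its own atomic propositions. In the product $S\times E$, states, inputs, outputs and predicates are pairs. The components move independently, and one controller controls both. If $\widehat S$ is a sound abstraction of $S$, then $\widehat S\times E$ is a sound abstraction of $S\times E$.

**Definition 2.** An *interface* acts as follows in round $t$. It reads an output $\hat y_t$ of $\widehat S$, reports some $y_t\in Y$, reads some $u_t\in U$, and applies an input $\hat u_t$ to $\widehat S$. Its choices may depend on everything read so far.

The interface is *correct* if, for every sequence $(u_t)$ and every resulting run of $\widehat S$, the system $S$ has a run with inputs $(u_t)$, outputs $(y_t)$ and the same trace. If a correct interface exists, we say that $\widehat S$ *emulates* $S$.

**Theorem 4.** *For a sound abstraction $\widehat S$ of $S$, the following are equivalent:*

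- *(i) $\widehat S\times E$ is a lossless abstraction of $S\times E$ for every finite system $E$;*
- *(ii) $\widehat S$ emulates $S$.*

*Deciding these conditions is 2EXPTIME-complete. If they hold, there is a correct interface with at most $2^{|\widehat X|2^{|X|}}$ memory states between rounds.*

The idea is that $E$ can dictate the inputs of $S$ and require the controller to announce the outputs of $S$. A controller for the abstraction must then invent consistent announcements as it goes. For hardness we need the following lemma, proved in App. B.

**Lemma 6.** *Given a system $S_1$ and a blind system $S_2$ with one input, it is 2EXPTIME-hard to decide whether $S_1$ dominates $S_2$.*

*Proof of Theorem 4.* ▶ *(ii) implies (i).* Place the interface between $\widehat S$ and a controller for $S\times E$. Every resulting trace of $\widehat S\times E$ is a trace of $S\times E$ under that controller.

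▶ *(i) implies (ii).* Let the states of $E$ be the pairs $(\theta,r)$ with $\theta:Y\to U$ and $r\in Y$, all of them initial. The inputs of $E$ are the elements of $Y$. Input $r$ leads to all states $(\theta',r)$. Both the output and the predicate of $E$ identify its state.

Consider the controller for $S\times E$ that, on seeing $y_t$ and $\theta_t$, applies $\theta_t(y_t)$ to $S$ and $y_t$ to $E$. Its trace set $L$ consists of the words $(\lambda_t,(\theta_t,r_t))_t$ for which $S$ has a run with outputs $r_{t+1}$, inputs $\theta_t(r_{t+1})$ and trace $(\lambda_t)$. By (i) and Lemma 1, some controller $\widehat C$ for $\widehat S\times E$ has its trace set inside $L$.

The interface runs $\widehat C$ against a simulated copy of $E$, with $r_0$ fixed. After reading $\hat y_t$, it considers all possible values $\theta$ of $\theta_t$. Let $(\hat u(\theta),r(\theta))$ be the response of $\widehat C$ to each. We claim that
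$$\exists y\ \forall u\ \exists\theta:\quad r(\theta)=y\ \text{ and }\ \theta(y)=u.\tag{1}$$
If not, choose for each $y$ an input $\theta^*(y)$ for which no such $\theta$ exists. For $y=r(\theta^*)$, the map $\theta^*$ itself contradicts this choice.

The interface reports an output $y_t$ as in (1). After reading $u_t$, it fixes a corresponding $\theta_t$ and applies $\hat u(\theta_t)$. Every run of $\widehat S$, together with the simulated run of $E$, is then a run under $\widehat C$ with $r_{t+1}=y_t$ and $\theta_t(r_{t+1})=u_t$. Its trace lies in $L$, so the interface is correct.

▶ *Upper bound.* Consider a safety game whose positions are sets of pairs $(\hat x,K)$ with $\hat x\in\widehat X$ and $K\subseteq X$. The initial position is $\widehat X_0\times\{X_0\}$. In each round the opponent picks $\hat y$, the interface picks $y$, the opponent picks $u$, and the interface picks $\hat u$.

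For every pair $(\hat x,K)$ in the position with $\hat y\in\widehat H(\hat x)$, and every $\lambda\in\widehat P(\hat x)$, form
$$K'=\{x\in K:\ y\in H(x),\ \lambda\in P(x)\}.$$
The interface loses if one of these sets is empty. Otherwise the next position consists of all pairs $(\hat x',F(K',u))$ with $\hat x'\in\widehat F(\hat x,\hat u)$.

By induction, the position lists, for each finite run of $\widehat S$ consistent with the play, its current state and the states of $S$ reachable by matching runs. So an interface wins iff all finite runs can be matched. By König's lemma, this is equivalent to correctness. The game has $2^{|\widehat X|2^{|X|}}$ positions. Safety games are solvable in polynomial time with positional strategies, which gives both upper bounds.

▶ *Lower bound.* Take $S_1,S_2$ as in Lemma 6, name the output of $S_2$ by $*$, and let $G=G_2(S_1,S_2)$. If $\widehat G$ emulates $G$, then it is lossless, and $S_1$ dominates $S_2$ by Lemma 4.

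Conversely, let $C$ keep the traces of $S_1$ inside the unique trace set of $S_2$. The interface first reports $*$. If the input it reads selects $o'$, it passes on all signals unchanged. Otherwise it steers $\widehat G$ into $S_1$ and runs $C$, while reporting $1,*,*,\dots$. The system $G$ matches this by a run through $k_1$. That run continues in $S_2$ if the password read by the interface is right, and in the chaos states if it is wrong. ∎

## VI. Related Work

The model and the soundness relation are those of Schmuck and Zareian [1], who study one specification at a time. For specifications over observables, Majumdar, Ozay and Schmuck [3] show that *sound realizations* of systems with closed external behavior preserve realizability. This is a sufficient condition for losslessness. By Theorem 1, no decidable condition is both necessary and sufficient once predicates are hidden.

For perfect information, Alur, Henzinger, Kupferman and Vardi [4] introduced alternating trace containment, characterized it logically, and decided it with tree automata. Lemma 1 and Theorem 3(a) adapt these ideas, using the usual knowledge-set construction. Theorem 1 shows that their decidability result does not survive the confusion of two states.

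The closest undecidability result that we know is due to Belardinelli, Dima, Malvone and Tiplea [8], for history-based alternating bisimulation under imperfect information. Their reduction uses a coalition of two agents, for which a single safety objective is already undecidable. Here there is one controller, and every individual control problem is decidable. Comparing adjacent rows through a one-step delay is an idea from distributed synthesis [9], [10]. In our reduction, the quantifier over specifications creates the consistency requirement that a second process creates there.

Reissig, Weber and Rungger [2] show that feedback refinement relations are necessary and sufficient for transferring controllers through a static quantizer. Calbert, Girard and Jungers [11] match further simulation relations to interface architectures. Both treat state feedback and prescribe the form of the architecture. Theorem 4 derives an interface from the preservation of realizability alone, in the spirit of Blackwell's comparison of experiments [12]. Lemma 6 is a safety variant of the lower bound of Tabajara and Vardi [13] for automaton specifications under partial observation.

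Our lower bounds use purpose-built finite systems. We do not claim that they arise as grid abstractions of a particular continuous plant, such as the robot of [1]. We also leave open the exact complexity of the cases in Theorem 3.

## Appendix

### A. Proof of Theorem 3(c)

Since $P$ is injective, we identify traces with state sequences. Fix a controller for $S$ and a possible output history, and let $K$ be the set of possible current states. The *profile* of an input $u$ is the tuple $(F(x,u))_{x\in K}$. Profiles are ordered by componentwise inclusion. A controller is *frugal* if it always chooses an input with minimal profile.

▶ *Every trace set contains that of a frugal controller.* Given $C$, define $C'$ inductively. At each output history possible under $C'$, choose a minimal profile below that of the input of $C$, both taken on the states possible under $C'$. By induction, every state history of $C'$ is one of $C$.

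▶ *If $C$ is frugal and $L(S,C')\subseteq L(S,C)$, then $C'$ and $C$ choose the same profiles.* Suppose that their state histories agree up to time $t$. A state history determines its output history. So the inclusion of trace sets implies that each profile of $C'$ at time $t$ lies below that of $C$. Minimality gives equality, and the state histories agree up to time $t+1$.

Every controller for $\widehat S$ is also one for $S$. By Lemma 1, losslessness therefore means that the profiles of every frugal controller can be reproduced from the $\gamma$-image of the output history. This fails iff some frugal controller has a family of possible output histories with the same $\gamma$-image, such that no single input realizes all their chosen profiles. At most $|U|$ histories are needed, one to exclude each input.

These histories can be guessed step by step. We store their sets of possible states and which of them have coincided so far. In each step we choose inputs with minimal profiles, equal on coinciding histories, and possible next outputs with a common $\gamma$-image. Any such choices extend to a frugal controller. This uses polynomial space, and the claim follows from Savitch's theorem. ∎

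### B. Proof of Lemma 6

By [14], some 2EXPTIME-complete language is accepted by an alternating Turing machine that needs fewer than $M=2^n$ tape cells, where $n\ge2$ is polynomial in the input length. We may assume that branching is binary, all computations halt, and halting configurations repeat forever.

Write a computation as a stream $\sigma_0\sigma_1\dots$ of configurations of length $M$. Each begins with a marker $\#$ that the head never visits. The letter under the head carries the control state and a bit that selects the next transition. There is a local rule $\delta$ such that, ignoring the selection bits of the letters being checked, a stream is a computation iff it begins with the initial configuration followed by $\#$ and
$$\sigma_{t+M}=\delta(\sigma_{t-1},\sigma_t,\sigma_{t+1})\qquad\text{for all }t\ge1.\tag{2}$$

**The System $S_1$.** Time is divided into blocks of $n$ steps. In block $t$, the predicates show $\sigma_t$ and the bits of a number $c_t\in[0;M-1]$, least significant bit first.

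We fix $\sigma_0=\#$. The controller chooses the later letters, but cannot choose a rejecting state. The selection bit of a universal state is chosen by the environment and appears in the output. The numbers $c_t$ are arbitrary and affect neither the outputs nor the stream.

Call a trace *honest* if $c_{t+1}=c_t+1\bmod M$ for all $t$. Call position $t$ *marked* if $c_t=0$.

**The System $S_2$.** A deterministic automaton of polynomial size performs two checks at the ends of blocks, again ignoring selection bits, and stops at the first failure.

- If position $0$ is marked, the stream up to the next marked position must be the initial configuration, padded with blanks and followed by $\#$.
- If $t\ge1$ is marked and $t'$ is the next marked position, then $\sigma_{t'}$ must equal $\delta(\sigma_{t-1},\sigma_t,\sigma_{t+1})$.

In any block $s$, the automaton may also branch off non-deterministically at some bit $i$. By tracking the carry, it knows bit $i$ of $c_s+1$. It waits $n$ steps and compares this bit with bit $i$ of $c_{s+1}$. If they differ, it enters a state that allows every continuation. Otherwise this branch stops.

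Delete all states without an infinite path. Use the remaining transitions, labelled by their letters, as the states of $S_2$. The unique trace set of $S_2$ consists of the words on which the automaton has an infinite path.

**Correctness.** Suppose that the machine accepts, and let the controller write computations according to an accepting strategy. An honest trace passes all checks. On any other trace, let $c_{s+1}$ be the first wrong number. No check fails in blocks $0,\dots,s$, so the automaton can branch off in block $s$ and confirm the error. Hence all traces belong to the trace set of $S_2$.

Conversely, suppose that a controller keeps all traces of $S_1$ inside this set. On an honest trace, no branch confirms an error, so all checks must pass. Every stream produced by the controller occurs with all $M$ honest counter sequences. It therefore starts correctly and satisfies (2) in every residue class modulo $M$. So the controller produces a non-rejecting computation against all universal choices, and the machine accepts.

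By Lemma 1, $S_1$ dominates $S_2$ iff the machine accepts. ∎
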